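# A short proof that acyclic combinatorial threshold-linear networks converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lienkaemper proved that if the graph of a combinatorial threshold-linear network (CTLN) is acyclic, then every trajectory converges to a fixed point. We give a short, self-contained proof. Its main step maximizes $x_j-\lambda x_k$ over the limit set of the trajectory, where $j\to k$ is an edge, and applies the intermediate value theorem in $\lambda$. This step also proves her conjecture that, in any CTLN, the activity of a source with an outgoing edge tends to zero. We also recover her convergence theorem for an acyclic graph feeding into a symmetric graph, without assuming that the symmetric graph is connected.

## 1. Introduction

When does the wiring of a neural circuit force its activity to settle down? CTLNs [7] are a natural setting for this question, since a directed graph and three parameters specify the whole network. Let $G$ be a loopless directed graph on $[n]=\{1,\dots,n\}$. Its CTLN is the system

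$$
\dot x_i=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,
\qquad
W_{ij}=\begin{cases}0& i=j,\\ -1+\varepsilon & j\to i,\\ -1-\delta&\text{otherwise,}\end{cases}
\tag{1}
$$

where $[y]_+=\max\{y,0\}$. Throughout, $\theta,\delta>0$ and $0<\varepsilon<1$, which includes the usual range $\varepsilon<\delta/(1+\delta)$. Initial conditions may be anywhere in $\mathbb R^n$. A *sink* is a vertex with no outgoing edge, and a *proper source* is a vertex with an outgoing edge but no incoming edge. A graph is *symmetric* if all its edges are bidirectional.

Hahnloser, Seung and Slotine [4] used an energy function to show that trajectories of symmetric networks of this kind approach the set of fixed points. Directed acyclic graphs (DAGs) need a further idea. Their weight matrices are not triangular, because every neuron inhibits every other. Curto, Geneson and Morrison [2] developed graphical domination to constrain the fixed points, and Lienkaemper [5] proved convergence of trajectories. Her dissertation treats three independent subjects. Our concern is its main theorem on network dynamics, the DAG theorem, together with the two results that accompany it.

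The first of these concerns sources. Say that neuron $j$ *switches off* along a trajectory if $\sum_i W_{ji}x_i(t)+\theta\le0$ for all large $t$. From then on $\dot x_j=-x_j$, so $x_j$ and $\dot x_j$ are $O(e^{-t})$.

**Theorem 1.** *In any CTLN, every proper source switches off along every trajectory.*

Theorem 10.1 of [5] shows that some source tends to zero, provided that every vertex is reachable from a source. That all proper sources tend to zero in every graph is Conjecture 10.2 there. Next is the DAG theorem, [5, Theorem 10.2].

**Theorem 2.** *If $G$ is a DAG, then every trajectory of its CTLN converges to a fixed point supported on the sinks of $G$.*

The conclusion persists when a DAG feeds into a symmetric graph.

**Theorem 3.** *Suppose $[n]=\omega\sqcup\tau$, where $G|_\omega$ is a DAG, $G|_\tau$ is symmetric, and no edge goes from $\tau$ to $\omega$. Then every trajectory of the CTLN converges to a fixed point. The convergence is exponential, with constants that may depend on the trajectory.*

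For connected $G|_\tau$, and without the rate, this is [5, Theorem 10.3]. (The displayed statement there reverses the forbidden direction of edges. We follow its proof and the surrounding text.)

The only earlier proof of Theorem 2 that we know is the one in [5]. It traps trajectories between nullclines and singles out the least active source. A nested family of regions and local Lyapunov functions then shows that this source becomes approximately the least active neuron. The argument is repeated with error tolerances for the neurons already removed, and a perturbation lemma for Lyapunov functions completes it. We work instead on the limit set, where removed neurons are exactly zero, and compare a neuron with just one of its out-neighbors. This replaces the nested regions and all the tolerances by a single inequality, (5) below. Since neurons then switch off in finite time, the energy of [4] applies directly.

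This paper is organized as follows. Section 2 gives two facts about limit sets. Section 3 proves Theorems 1 and 2, and then the additional estimate needed for Theorem 3. Section 4 closes with open questions.

## 2. Limit sets

We begin by separating the inhibition shared by all neurons from the effect of the graph. Define

$$
u(x)=\theta-(1+\delta)\sum_{i=1}^n x_i,
\qquad
h_i(x)=u(x)+\delta x_i+(\varepsilon+\delta)\sum_{j\to i}x_j .
\tag{2}
$$

Then $h_i(x)=-x_i+\sum_jW_{ij}x_j+\theta$, so (1) becomes

$$
\dot x_i=f_i(x):=\max\{-x_i,\ h_i(x)\}.
\tag{3}
$$

The field $f$ is globally Lipschitz, so solutions exist for all time and are unique.

Fix a trajectory $x(t)$, $t\geq 0$, for the rest of the paper. All constants may depend on it. Since $\dot x_i\ge -x_i$,

$$
x_i(t)\ge x_i(0)e^{-t}.
\tag{4}
$$

Thus $x(t)$ is bounded below. As $W_{ij}\le0$, it follows that $\dot x_i\le M-x_i$ for some constant $M$, so $x(t)$ is also bounded above.

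The *limit set* $\Omega$ is the set of limits of sequences $x(t_r)$ with $t_r\to\infty$. We use the textbook properties of the limit set of a bounded trajectory [8, §6.3]: it is nonempty, compact and connected; $\operatorname{dist}(x(t),\Omega)\to0$; and the solution through any point of $\Omega$ stays in $\Omega$ in both forward and backward time. By (4), $\Omega\subseteq\mathbb R^n_{\ge0}$.

**Observation 4.** *If a linear functional $\ell$ attains its maximum over $\Omega$ at $p$, then $\ell(f(p))=0$.*

Indeed, along the solution through $p$, the function $\ell$ has a two-sided maximum at time zero.

Our first application is the lower bound on total activity from [5, Chapter 9], in the form that we need.

**Lemma 5.** *There is a constant $c>0$ such that $u\le -c$ on $\Omega$.*

*Proof.* Let $p$ maximize $u$ over $\Omega$. Equivalently, $p$ maximizes $-\sum_i x_i$. By Observation 4,

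$$
0=\sum_i f_i(p)\ \ge\ \sum_i h_i(p)\ \ge\ n\,u(p)+\delta\sum_i p_i .
$$

If $u(p)\ge0$, this forces both $u(p)=0$ and $p=0$, although $u(0)=\theta>0$. So we may take $c=-u(p)$. ∎

## 3. Main results

Informally, the argument runs as follows. Suppose that $j\to k$ and that $j$ receives no edge from an active neuron. Shared inhibition prevents $j$ from sustaining a small lead over $\lambda x_k$, for any $\lambda\in[0,1]$. At $\lambda=1$, the edge prevents it from sustaining any lead. As $\lambda$ decreases to $0$, a lead cannot appear without first being small, so $j$ must die. Repeating this along the DAG leaves a symmetric network.

### 3.1. Switching neurons off

The case $\lambda=1$ of the next proof is the comparison of $x_j$ with $x_k$ that underlies domination in [2, 5]. Moving a parameter continuously through a family of comparisons is familiar from the sliding method for elliptic equations [1].

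**Lemma 6.** *Suppose that $j$ is not a sink, and that $x_i(t)\to0$ for every $i$ with $i\to j$. Then $j$ switches off.*

*Proof.* Choose an edge $j\to k$, and consider the continuous function

$$
m(\lambda)=\max_{p\in\Omega}\,(p_j-\lambda p_k),\qquad 0\le\lambda\le1 .
$$

Suppose that $m=m(\lambda)$ is positive, and let $p$ attain it. Observation 4 and (3) give

$$
f_j(p)=\lambda f_k(p)\ge-\lambda p_k>-p_j .
$$

Hence $h_j(p)=f_j(p)=\lambda f_k(p)\ge\lambda h_k(p)$. The in-neighbors of $j$ vanish on $\Omega$, and $p_j\ge m$, so (2) gives

$$
h_j(p)=u(p)+\delta p_j,\qquad h_k(p)\ge u(p)+\delta p_k+(\varepsilon+\delta)m .
$$

Combining these with Lemma 5,

$$
0\ \le\ h_j(p)-\lambda h_k(p)\ \le\ (1-\lambda)(\delta m-c)-\lambda\varepsilon m .
\tag{5}
$$

The right side is negative if $\lambda=1$, and also if $m<c/\delta$. Therefore $m(1)\le0$, and $m(\lambda)$ never lies in $(0,c/\delta)$. By the intermediate value theorem $m(0)\le0$, which says that $x_j$ vanishes on $\Omega$.

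On $\Omega$, the input $\sum_iW_{ji}x_i+\theta=x_j+h_j(x)$ now equals $u(x)\le-c$. Since $x(t)$ approaches $\Omega$, this input is negative for all large $t$. ∎

*Proof of Theorem 1.* A proper source is not a sink and has no in-neighbors, so Lemma 6 applies. ∎

**Corollary 7.** *Suppose that $G|_\omega$ is a DAG and that no edge enters $\omega$ from outside. Then every $j\in\omega$ which is not a sink of $G$ switches off.*

*Proof.* Induct along a topological order of $\omega$. Each in-neighbor of $j$ is an earlier vertex of $\omega$ and is not a sink, so it switches off. Now apply Lemma 6. ∎

### 3.2. Directed acyclic graphs

We handle the remaining neurons with the energy of [4].

**Lemma 8.** *Suppose that $G|_\tau$ is symmetric and that every neuron outside $\tau$ switches off. Then $\dot x(t)\to0$, so $\Omega$ consists of fixed points.*

*Proof.* Let

$$
E(x)=\frac12\sum_{i\in\tau}x_i^2-\frac12\sum_{i,j\in\tau}W_{ij}x_ix_j-\theta\sum_{i\in\tau}x_i .
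$$

By symmetry,

$$
\partial_iE(x)=-h_i(x)+\sum_{j\notin\tau}W_{ij}x_j\qquad(i\in\tau),
\tag{6}
$$

and the last sum is $O(e^{-t})$ along the trajectory. In both cases of (3) we have $h_if_i=f_i^2+(f_i-h_i)x_i$. The factor $f_i-h_i$ is nonnegative and bounded along the trajectory, so (4) gives $h_i\dot x_i\ge\dot x_i^2-O(e^{-t})$. Since also $\dot x_j=O(e^{-t})$ for $j\notin\tau$, there is a constant $K\geq 0$ with

$$
\dot E:=\frac{d}{dt}E(x(t))\le-|\dot x|^2+Ke^{-t}.
\tag{7}
$$

As $E(x(t))$ is bounded, $\int_0^\infty|\dot x|^2\,dt<\infty$. The integrand $|f(x(t))|^2$ is Lipschitz in $t$, so it tends to zero. ∎

*Proof of Theorem 2.* By Corollary 7 with $\omega=[n]$, all non-sinks switch off. There are no edges between sinks, so Lemma 8 shows that every $p\in\Omega$ is a fixed point supported on the sinks. If $p_i>0$, then $0=h_i(p)=u(p)+\delta p_i$. Thus the nonzero coordinates of $p$ are equal, and if there are $s$ of them, each is $\theta/(s(1+\delta)-\delta)$. Hence $\Omega$ is finite. Being connected, it is a single point. ∎

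### 3.3. A DAG feeding into a symmetric graph

The same proof gives convergence in Theorem 3 whenever there are finitely many fixed points, which the perturbation lemma of [5] assumes. Symmetric CTLNs can, however, have infinitely many.

**Example 9.** Take the bidirectional 10-cycle with $\delta=1/2$ and $\varepsilon=(\sqrt5-1)/4$. It has a fixed point $p$ with equal positive coordinates. The vector $v_i=\cos(3\pi i/5)$ has sum zero and satisfies $\delta v_i+(\varepsilon+\delta)(v_{i-1}+v_{i+1})=0$. By (2), $p+sv$ is a fixed point for all small $s$.

To cover such cases and obtain a rate, we show that the trajectory has finite length. This is Łojasiewicz's method, used by Forti and Tesi [3] for symmetric cellular neural networks. The projection step is an error bound of the kind used by Luo and Tseng [6].

**Lemma 10.** *Under the hypotheses of Lemma 8, $x(t)$ converges exponentially to a fixed point.*

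*Proof.* By (7), the bounded function $E(x(t))+(K+1)e^{-t}$ decreases to a limit $E_\infty$. Put $L(t)=E(x(t))+(K+1)e^{-t}-E_\infty$. Then

$$
L\ge0,\qquad -\dot L\ge|\dot x|^2+e^{-t},\qquad -\dot L\ge-\dot E .
\tag{8}
$$

We claim that $L\le-C\dot L$ for some $C>0$ and all large $t$.

Let $\sigma(t)=\{i: h_i(x(t))>-x_i(t)\}$. Since $[n]$ has finitely many subsets, it suffices to prove the claim at the times when $\sigma(t)=\sigma$, for a fixed set $\sigma$ that occurs at arbitrarily large times. Note that $\sigma\subseteq\tau$. At these times $\dot x=g(x)$, where $g$ is the affine map with $g_i=h_i$ for $i\in\sigma$ and $g_i=-x_i$ otherwise.

Since $\dot x\to0$, the affine space $Z=g^{-1}(0)$ contains a point of $\Omega$, and $E=E_\infty$ at that point. On $Z$ we have $x_i=0$ for $i\notin\sigma$, and $\partial_iE=0$ for $i\in\sigma$ by (6). So $E=E_\infty$ on all of $Z$.

Let $q$ be the orthogonal projection of $x=x(t)$ onto $Z$. The linear part of $g$ is injective on the orthogonal complement of its kernel, so $|x-q|=O(|g(x)|)=O(|\dot x|)$. The vector $v=x-q+\dot x$ is therefore $O(|\dot x|)$, and it vanishes outside $\sigma$. For $i\in\sigma$, (6) gives $\partial_iE(x)=-\dot x_i+O(e^{-t})$. Expanding the quadratic $E$ about $x$,

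$$
\begin{aligned}
E(x)-E_\infty=E(x)-E(q)&=\nabla E(x)\cdot(v-\dot x)+O(|\dot x|^2)\\
&=-\dot E+O(|\dot x|^2+e^{-t}).
\end{aligned}
$$

Together with (8), this proves the claim.

It follows that $L(t)=O(e^{-t/C})$. By Cauchy–Schwarz and (8),

$$
\int_t^{t+1}|\dot x|\,ds\le L(t)^{1/2}=O(e^{-t/(2C)}).
$$

Summing over consecutive unit intervals shows that $x(t)$ converges exponentially. Its limit is a fixed point by Lemma 8. ∎

*Proof of Theorem 3.* Enlarge $\tau$ to $\tau'$ by adding the sinks of $G$ that lie in $\omega$. These send no edges and receive none from $\tau$, so $G|_{\tau'}$ is symmetric. By Corollary 7, every neuron outside $\tau'$ switches off. Apply Lemma 10 to $\tau'$. ∎

## 4. Conclusion and open questions

The convergence theorems rest on one local rule, valid in every CTLN: a neuron with an outgoing edge switches off if all its in-neighbors die. Acyclicity serves only to iterate this rule.

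The argument does not settle [5, Conjecture 10.1], which predicts that there are no dynamic attractors when every strongly connected component of $G$ is symmetric. In that setting a neuron with a one-way outgoing edge can have in-neighbors that stay active. Even if all of them also send edges to $k$, they contribute a positive term to (5) for $\lambda<1$. This suggests a first question.

**Question 11.** Suppose that $k$ graphically dominates $j$: that is, $j\to k$, $k\not\to j$, and $i\to j$ implies $i\to k$. Must $x_j(t)\to0$ along every trajectory?

## References

[1] H. Berestycki and L. Nirenberg, On the method of moving planes and the sliding method, *Bol. Soc. Brasil. Mat.* 22 (1991), 1–37.

[2] C. Curto, J. Geneson and K. Morrison, Fixed points of competitive threshold-linear networks, *Neural Computation* 31 (2019), 94–155.

[3] M. Forti and A. Tesi, The Łojasiewicz exponent at an equilibrium point of a standard CNN is 1/2, *Int. J. Bifurcation and Chaos* 16 (2006), 2191–2205.

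[4] R. H. R. Hahnloser, H. S. Seung and J.-J. Slotine, Permitted and forbidden sets in symmetric threshold-linear networks, *Neural Computation* 15 (2003), 621–638.

[5] C. Lienkaemper, *Combinatorial geometry of neural codes, neural data analysis, and neural networks*, Ph.D. dissertation, Pennsylvania State University, 2022. arXiv:2209.07583.

[6] Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, *Ann. Oper. Res.* 46 (1993), 157–178.

[7] K. Morrison, A. Degeratu, V. Itskov and C. Curto, Diversity of emergent dynamics in competitive threshold-linear networks, *SIAM J. Appl. Dyn. Syst.* 23 (2024), 855–884.

[8] G. Teschl, *Ordinary Differential Equations and Dynamical Systems*, Graduate Studies in Mathematics 140, American Mathematical Society, 2012.
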